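# A SHORT CONVERGENCE PROOF FOR DESCENT ALGORITHMS FOR THE SYMMETRIC PARETO EIGENVALUE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

*Abstract.* Zou and Lei proposed three descent algorithms with exact line search: two for the symmetric Pareto Eigenvalue Complementarity Problem (EiCP), and one for its generalized form (GEiCP) with a symmetric positive definite second matrix. Their main result is that every accumulation point of the iterates is a solution. We give a short, self-contained proof for all three algorithms. The gradient of the Rayleigh quotient is orthogonal to the current point, so complementarity is automatic and only the sign of the gradient has to be controlled. One coordinatewise bound on the direction does this. The proof needs no second derivatives, sufficient decrease estimate or continuity of the direction, and it does not use the zero set of the Fischer-Burmeister function.

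*Keywords:* Pareto eigenvalue complementarity problem; Rayleigh quotient; Fischer-Burmeister function; descent algorithm; exact line search

*MSC 2020:* 65K10, 65F15, 90C33

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$, the Pareto Eigenvalue Complementarity Problem (EiCP) asks for a number $\lambda\in\mathbb R$ and a vector $x\neq0$ with

$$x\geqslant0,\quad Ax-\lambda Bx\geqslant0,\quad \langle x,Ax-\lambda Bx\rangle=0. \tag{1.1}$$

It arises in the stability analysis of systems with frictional contact [7], and [8] treats its theory for general cones.

For symmetric $A$ and symmetric positive definite $B$, Queiroz, Júdice and Humes [9] reduced (1.1) to finding a stationary point of the Rayleigh quotient on the simplex. Spectral projected gradient methods [4], [11], a block active set method [2] and DC algorithms [6] build on this reduction. Starting from [9] and [2], Zou and Lei [13] combined exact line search with directions derived from the Fischer-Burmeister function [3]. They obtained the algorithms NCPD and SBD for $B=I$, and GSBD for the Generalized Eigenvalue Complementarity Problem (GEiCP). Their main result [13, Theorems 2.3, 2.4 and 3.2] states that each accumulation point of the iterates solves the problem.

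The only earlier proof for these algorithms that we know is the one in [13]. It establishes an estimate $\nabla\lambda(x^k)^\top d^k\leqslant-\eta\|d^k\|^2$ for each direction rule. A Hessian bound and Taylor's formula then give sufficient decrease, and hence $d^k\to0$. Finally, a characterization of solutions identifies the limit. The analysis of a related method in [11] also starts from an estimate of this type. The general theory of closed algorithmic maps [12] does not apply directly to SBD, whose direction can be discontinuous (Example 4.2).

Our proof aims at a weaker target than $d^k\to0$. It shows only that the gradient has no negative component at an accumulation point, which is enough. For this purpose the three algorithms can be replaced by a single coordinatewise condition on the direction, (2.5) below. That condition gives feasibility, boundedness and descent together. For the Fischer-Burmeister direction it is little more than the triangle inequality.

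Two ingredients are known. The identity $x^\top\nabla\lambda(x)=0$ is in [9], and Ling, He and Qi [5] point out that dual feasibility therefore suffices for a solution. Passing to the limit in a line search inequality is a classical device; see [12] and the treatment of gradient related directions in [1]. Our contribution is condition (2.5) and the reduction of the convergence theorems to it. No cited result is used in the proofs.

Section 2 proves the theorem for NCPD and SBD, and Section 3 proves it for GSBD. Section 4 contains two examples, and Section 5 concludes.

## 2. The symmetric Pareto EiCP

Let $A$ be symmetric, let $e$ be the vector of ones, and put $\triangle=\{x\geqslant0\mid e^\top x=1\}$. We seek $\lambda\in\mathbb R$ and $x$ such that

$$x\in\triangle,\quad Ax-\lambda x\geqslant0,\quad\langle x,Ax-\lambda x\rangle=0. \tag{2.1}$$

For $x\ne0$, the Rayleigh quotient and its gradient are

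$$\lambda(x)=\frac{x^\top Ax}{x^\top x},\qquad g(x)=\nabla\lambda(x)=\frac{2}{x^\top x}\,[Ax-\lambda(x)x].$$

Substitution gives

$$\lambda(\alpha x)=\lambda(x)\quad(\alpha>0),\qquad x^\top g(x)=0. \tag{2.2}$$

By the second identity, *every $x\in\triangle$ with $g(x)\geqslant0$ solves* (2.1), with $\lambda=\lambda(x)$.

The algorithms of [13] have the following form.

**Framework 1.** Choose $x^0\in\triangle$. For $k=0,1,\dots$:

*Step 1.* Compute a direction $d^k$ from $x^k$ and $g(x^k)$.

*Step 2.* Let $\mu_k$ be any minimizer of $\lambda(x^k+\mu d^k)$ over $\mu\in[0,1]$.

*Step 3.* Set $v^{k+1}=x^k+\mu_kd^k$ and $x^{k+1}=v^{k+1}/e^\top v^{k+1}$.

We study the infinite sequence, and return to the stopping test in Corollary 2.1. Write $g=g(x)$ and $\phi(a,b)=a+b-\sqrt{a^2+b^2}$. Algorithm NCPD uses the direction

$$d_i=-\phi(x_i,g_i). \tag{2.3}$$

Algorithm SBD, with a parameter $\beta>0$, uses

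$$d_i=\begin{cases}-x_i&\text{if }x_i\leqslant\beta g_i,\\ -\phi(x_i,g_i)&\text{if }\beta g_i<x_i<g_i,\\ -g_i&\text{if }x_i\geqslant g_i.\end{cases} \tag{2.4}$$

If two cases overlap, either may be taken.

**Lemma 2.1.** *If $x_i\geqslant0$ and $d_i$ is given by* (2.3) *or* (2.4), *then*

$$\begin{cases}-x_i\leqslant d_i\leqslant0&\text{if }g_i>0,\\ |g_i|\leqslant d_i\leqslant2|g_i|&\text{if }g_i\leqslant0.\end{cases} \tag{2.5}$$

*Proof.* Subtracting $x_i+g_i$ from $\max\{x_i,g_i\}\leqslant\sqrt{x_i^2+g_i^2}\leqslant x_i+|g_i|$ gives

$$\max\{-g_i,-x_i\}\leqslant-\phi(x_i,g_i)\leqslant|g_i|-g_i, \tag{2.6}$$

so the value $-\phi(x_i,g_i)$ satisfies (2.5). The value $-x_i$ is used only when $g_i>0$ or $x_i=g_i=0$, and the value $-g_i$ only when $g_i\leqslant x_i$. Both then satisfy (2.5). □

**Theorem 2.1.** *Let $A$ be symmetric. Suppose that every direction in Framework 1 satisfies* (2.5) *for all $i$, as it does in Algorithms* NCPD *and* SBD. *Then the sequence $\{x^k\}$ is well defined and lies in $\triangle$, and each of its accumulation points solves* (2.1).

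*Proof.* Let $x\in\triangle$, let $d$ satisfy (2.5), and let $\mu\in[0,1]$. Since $d\geqslant-x$, we have $x+\mu d\geqslant0$. Since $x^\top g=0$, some index has $x_i>0$ and $g_i\leqslant0$, and there $x_i+\mu d_i\geqslant x_i>0$. So $x+\mu d\ne0$, Steps 2 and 3 are well defined, and the iterates stay in $\triangle$.

Let $x^*$ be an accumulation point. By Step 2 and (2.2), the values $\lambda(x^k)$ do not increase, and

$$\lambda(x^*)\leqslant\lambda(x^{k+1})\leqslant\lambda(x^k+\mu d^k)\qquad\text{for all }k\text{ and all }\mu\in[0,1].$$

The $d^k$ are bounded, by (2.5) and the continuity of $g$ on the compact set $\triangle$. Hence $(x^k,d^k)\to(x^*,d^*)$ along a subsequence, for some $d^*$. In the limit, $\lambda(x^*)\leqslant\lambda(x^*+\mu d^*)$ for all small $\mu>0$, so

$$g(x^*)^\top d^*\geqslant0. \tag{2.7}$$

Let $g^-=\max\{-g,0\}$, taken componentwise. Multiplying (2.5) by $g_i$ and summing gives $g(x^k)^\top d^k\leqslant-\|g^-(x^k)\|^2$. Therefore

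$$0\leqslant g(x^*)^\top d^*\leqslant-\|g^-(x^*)\|^2.$$

Thus $g(x^*)\geqslant0$, and $x^*$ solves (2.1). □

This proves [13, Theorems 2.3 and 2.4]. The limit $d^k\to0$, which is an intermediate step in [13], now follows as a consequence.

**Corollary 2.1.** *For Algorithms* NCPD *and* SBD, *we have $\min\{x^k,g(x^k)\}\to0$ and $d^k\to0$. In particular, a stopping test $\|d^k\|\leqslant\varepsilon$ with $\varepsilon>0$ is met after finitely many steps.*

*Proof.* The map $x\mapsto\min\{x,g(x)\}$ is continuous on the compact set $\triangle$ and vanishes at every accumulation point. This gives the first limit. The second follows from

$$|d_i|\leqslant\max\{2,\beta\}\,|\min\{x_i,g_i\}|,$$

where we take $\beta=1$ for NCPD. For $g_i\leqslant0$, this inequality follows from (2.5). For $g_i>0$, we have $|d_i|\leqslant x_i$ by (2.5), and $|d_i|\leqslant\max\{1,\beta\}g_i$ by (2.4) and (2.6). □

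Comparisons of this kind between $\phi$ and the minimum function go back to Tseng [10].

*Remark 2.1.* Condition (2.5) does not require any coordinate to decrease. For example, Theorem 2.1 covers the rule $d=g^-$, which ignores the positive components of the gradient altogether. This is why a discontinuity of $d$ does no harm: we pass to the limit only in an inequality whose right-hand side, $-\|g^-\|^2$, is continuous.

*Remark 2.2.* The proof avoids two delicate points in [13]. The Hessian bound there is taken over a punctured ball, on which $\nabla^2\lambda$, being homogeneous of degree $-2$, is unbounded unless $\lambda$ is constant. Also, the bound for $\eta$ in [13, (2.14)] depends on the iterate, whereas the sufficient decrease argument needs one $\eta$ for all $k$.

## 3. The symmetric Pareto GEiCP

Let $A$ be symmetric, let $B$ be symmetric positive definite, and let $J\subseteq\{1,\dots,n\}$ have complement $J^c$. Put $S=\{x\mid x_J\geqslant0,\ \|x\|=1\}$, where the norm is Euclidean. The GEiCP asks for $\lambda\in\mathbb R$ and $x$ such that $y=(A-\lambda B)x$ satisfies

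$$x\in S,\quad y_J\geqslant0,\quad y_{J^c}=0,\quad\langle x_J,y_J\rangle=0. \tag{3.1}$$

As in [13, Definition 3.1 and Example 4.3], $\lambda$ may have either sign. The restriction $\lambda\geqslant0$ printed before [13, (3.2)] cannot be intended, since $A=-B$ forces $\lambda=-1$.

In this section,

$$\lambda(x)=\frac{x^\top Ax}{x^\top Bx},\qquad g(x)=\nabla\lambda(x)=\frac{2}{x^\top Bx}\,[Ax-\lambda(x)Bx].$$

The identities (2.2) still hold. Hence every $x\in S$ with $g_J(x)\geqslant0$ and $g_{J^c}(x)=0$ solves (3.1), with $\lambda=\lambda(x)$.

**Framework 2.** Proceed as in Framework 1, with $x^0\in S$ and the normalization $x^{k+1}=v^{k+1}/\|v^{k+1}\|$.

Algorithm GSBD takes $d_i=-\phi(x_i,g_i)$ for $i\in J$ and $d_i=-g_i$ for $i\in J^c$. By Lemma 2.1, it satisfies the hypothesis of the next theorem.

**Theorem 3.1.** *Let $A$ be symmetric and $B$ symmetric positive definite. Suppose that every direction in Framework 2 satisfies* (2.5) *for $i\in J$ and $d_i=-g_i$ for $i\in J^c$. Then the sequence $\{x^k\}$ is well defined and lies in $S$, and each of its accumulation points solves* (3.1).

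*Proof.* Let $x\in S$, let $d$ be such a direction, and let $\mu\in[0,1]$. As before, $x_J+\mu d_J\geqslant0$. Since $x^\top g=0$, some index has $x_i\neq0$ and $x_ig_i\leqslant0$. Whether or not this index lies in $J$, we have $x_id_i\geqslant0$, so $|x_i+\mu d_i|\geqslant|x_i|>0$. Thus the iterates are well defined and lie in $S$.

Let $x^*$ be an accumulation point. The $d^k$ are bounded because $S$ is compact, so the second paragraph of the proof of Theorem 2.1 applies with $S$ in place of $\triangle$ and gives (2.7). Every direction satisfies $g^\top d\leqslant-\|g_J^-\|^2-\|g_{J^c}\|^2$. In the limit,

$$0\leqslant g(x^*)^\top d^*\leqslant-\|g_J^-(x^*)\|^2-\|g_{J^c}(x^*)\|^2.$$

Hence $g_J(x^*)\geqslant0$ and $g_{J^c}(x^*)=0$, and $x^*$ solves (3.1). □

This proves [13, Theorem 3.2]. The GSBD direction is continuous on $S$ and vanishes at solutions, so $d^k\to0$ for this algorithm too.

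## 4. Examples

The algorithms are unchanged, and we refer to [13] for numerical experiments. The following examples can be checked by hand.

*Example 4.1.* Take the data of [13, Example 4.1],

$$A=\begin{pmatrix}4&-7&0&0\\-7&-2&6&0\\0&6&2&-1\\0&0&-1&0\end{pmatrix},\qquad x^0=(1,0,0,0)^\top.$$

Here $g(x^0)=(0,-14,0,0)^\top$. The SBD direction is $(0,14,0,0)^\top$ and the NCPD direction is $(0,28,0,0)^\top$, so both bounds in the second line of (2.5) are attained.

The leading $2\times2$ block of $A$ has least eigenvalue $1-\sqrt{58}$, with eigenvector $(7,3+\sqrt{58})^\top$. Both search segments meet the corresponding ray. In exact arithmetic, both algorithms therefore give

$$x^1=\frac{(7,\,3+\sqrt{58},\,0,\,0)^\top}{10+\sqrt{58}},\qquad Ax^1-\lambda(x^1)x^1=(0,0,6x^1_2,0)^\top\geqslant0,$$

and $x^1$ is a solution.

*Example 4.2.* Let $A=\operatorname{diag}(\tfrac12,0)$, $0<\beta<1$ and $x=(s,1-s)^\top$. Then

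$$g_1=\frac{s(1-s)^2}{(s^2+(1-s)^2)^2}.$$

At $s=\tfrac12$ we have $x_1=g_1=\tfrac12$, and SBD takes $d_1=-\tfrac12$. For $s$ slightly below $\tfrac12$ we have $\beta g_1<x_1<g_1$, so $d_1\to-\phi(\tfrac12,\tfrac12)=\tfrac{\sqrt2}{2}-1$ as $s\uparrow\tfrac12$. The SBD direction is therefore discontinuous on $\triangle$, although it satisfies (2.5) everywhere.

## 5. Conclusions

The convergence theorems for NCPD, SBD and GSBD follow from the homogeneity of the Rayleigh quotient, the coordinatewise bound (2.5), and one passage to the limit in the exact line search. The same proof covers every direction rule satisfying the hypotheses of Theorem 2.1 or Theorem 3.1. Like the theorems in [13], the results concern accumulation points. They give no rate, and they do not assert that the whole sequence converges or that the least Pareto eigenvalue is found. It would be interesting to know which rules within (2.5) converge fastest.
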